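# The Complementary Growth of Dual Solutions and the Size of Conic Formulations for Geometric Means and $\ell_p$-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A.C. Williams sharpened F.E. Clark's unboundedness theorem for dual linear programs to a statement about individual variables, and E.L. Peterson asked how far such statements extend. We prove one for semialgebraic families of solutions to semidefinite and second-order cone programs, with boundedness replaced by a rate of growth. It gives exact lower bounds for formulations with arbitrary auxiliary variables. For positive rational weights $w$ summing to one, the smallest linear matrix inequality that expresses $0\le z\le x_1^{w_1}\cdots x_m^{w_m}$ has order $m+M(w)$, where $M(w)$ is the least size of a "mediated set" containing $w$. For two weights with denominator $q$, this order is $2+\lceil\log_2 q\rceil$. For $p=a/b>1$ in lowest terms, the least number of second-order cones, of any dimensions, that together with linear constraints express $\sum_1^d|x_i|^p\le t$ is $d\lceil\log_2a\rceil$ when $a$ is odd and $d(\lceil\log_2a\rceil-1)+1$ when $a$ is even.

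A separate argument shows that, for fixed $1<p<\infty$ with $p\ne2$, every self-concordant barrier for every formulation of the $d$-dimensional $\ell_p$-ball has parameter at least proportional to $d$. The same holds for $\sum_1^d\varphi(x_i)\le t$ whenever the closed convex function $\varphi$ is finite at more than one point and is not a polynomial of degree at most two.

## 1. Introduction

Clark [5] observed that the feasible solution sets of two consistent dual linear programs cannot both be bounded. Williams [15] located the unboundedness: a nonnegative variable is unbounded exactly when its complementary dual variable is bounded. Avriel and Williams [1] treated posynomial programming. Peterson [12] carried Clark's theorem to all "regular" convex programs, including those of quadratic programming and $\ell_p$-regression. At the end of his section 3.1 he left open how far the theorems about individual variables extend.

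Beyond linear programming, it is natural to measure unboundedness by a rate. Freund [7] has related the sizes of primal and dual level sets, and Pataki and Touzov [11] have shown that the variables of a semidefinite program can be forced to grow like powers of one another. Our Theorem 1 is a rate form of one half of Williams's theorem, for semialgebraic families of positive semidefinite solutions. In a suitable fixed basis, each primal diagonal entry vanishes or behaves like a monomial. In the latter case, a bounded duality gap limits the complementary dual entry to the reciprocal rate.

We use this theorem to find how economically geometric means and $\ell_p$-regression can be recast as conic programs. A conic program has room for only as many distinct rates as its size, while the arithmetic-geometric mean inequality forces many rates to occur.

The closest earlier results are the following.

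- Morenko, Vinel, Yu and Krokhmal [9] express the $\ell_{a/b}$-norm in $d$ variables with $d\lceil\log_2a\rceil$ second-order cones.
- Wang [14] shows that $M(w)$ cones are optimal for a geometric mean among "simple" formulations, which consist of inequalities $x_ix_j\ge x_k^2$. For general formulations by three-dimensional second-order cones his lower bound is $m/2$, whatever the weights.
- For semidefinite formulations, the bound of Fawzi and Safey El Din [6] is the square root of the logarithm of an algebraic degree. It gives order $\sqrt{\log q}$ for a mean of two variables with denominator $q$, and at most order $\sqrt{d\log a}$ for the $\ell_{a/b}$-ball.
- The classical lower bound on barrier parameters [10, section 2.3] requires a polyhedral corner. For the $\ell_p$-ball, Bubeck, Cohen, Lee and Li [3] prove a bound that is linear in $d$ up to logarithmic factors, assuming that the barrier is symmetric.

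Our proofs borrow three ideas: the factorization of a formulation into primal and dual solutions [8], Reznick's comparison of coefficients in a sum of squares [13], and Lindeberg's replacement method applied to a smoothed function (see [4]).

Section 2 states the main result, and section 3 transfers it to power cones and norm balls. The elementary properties of semialgebraic functions [2] are used freely. We write $E_N$ for $N$-dimensional Euclidean space, $S^N_+$ for the cone of real positive semidefinite matrices of order $N$, and $x^\alpha$ for $\prod_j x_j^{\alpha_j}$. A "Lorentz cone" (or second-order cone) is a cone $\{(t,v)\mid t\ge\|v\|\}$ of any dimension.

## 2. The Main Result

The following data are fixed:

> $w\in E_m$, $m\ge2$, has positive rational components with sum $1$;
>
> $p=a/b>1$ is in lowest terms, and $\theta=1/p$;
>
> $\varphi$ is a closed proper convex function on $E_1$ whose domain has more than one point.

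They determine the three sets
$$\mathcal G=\{(x,z)\in E_{m+1}\mid x\ge0,\ 0\le z\le x^w\},$$
$$\mathcal R_d=\Big\{(x,t)\in E_{d+1}\ \Big|\ \sum_1^d|x_i|^p\le t\Big\},\qquad \mathcal S_d=\Big\{(x,t)\in E_{d+1}\ \Big|\ \sum_1^d\varphi(x_i)\le t\Big\}.$$

**DEFINITION.** A "conic formulation" of a convex set $C$ is an equation $C=\pi(K\cap\mathcal L)$, where $\pi$ is an affine map, $\mathcal L$ is an affine subspace, and $K$ is a finite product of "blocks". Each block is either a cone $S^k_+$, which has size $k$, or a Lorentz cone, which has size $2$. The least possible total size is $\operatorname{size}(C)$.

The formulation is "second-order" if each block is a half-line or a Lorentz cone. The least number of Lorentz cones in such a formulation is $\operatorname{soc}(C)$.

A "barrier formulation" is an equation $C=\pi(Z)$, where $\pi$ is affine and $Z$ is any closed convex set with nonempty interior that has a self-concordant barrier with parameter $\nu\ge1$, in the sense of [10]. The infimum of the possible $\nu$ is $\operatorname{bar}(C)$.

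**DEFINITION.** Let $V$ be a finite affinely independent set. A finite set $N$ is "mediated" (relative to $V$) if each of its points is the midpoint of two distinct points of $N\cup V$, called its "parents". When $V$ consists of the unit vectors $e_1,\dots,e_m$, the least cardinality of a mediated set containing $w$ is $M(w)$.

No point of $N$ is an extreme point of the convex hull of $N\cup V$. Hence $N$ lies in the convex hull of $V$ and is disjoint from $V$. Wang [14, Corollaries 21 and 22] shows that $M(w)$ is finite, and that
$$M(w)=\lceil\log_2q\rceil\quad\text{when } m=2 \text{ and } w_1 \text{ has denominator } q. \tag{1}$$

**Proposition.** *For the data above and every $d\ge1$:*

*(a) $\operatorname{size}(\mathcal G)=m+M(w)$, and this size is attained by a single semidefinite block. Moreover, $\operatorname{soc}(\mathcal G)=M(w)$.*

*(b) $\operatorname{soc}(\mathcal R_d)=d\lceil\log_2a\rceil$ if $a$ is odd, and $\operatorname{soc}(\mathcal R_d)=d(\lceil\log_2a\rceil-1)+1$ if $a$ is even.*

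*(c) If $\varphi$ is a polynomial of degree at most two on $E_1$, then $\operatorname{bar}(\mathcal S_d)=1$. Otherwise $cd\le\operatorname{bar}(\mathcal S_d)\le c'd$, where $c>0$ depends only on $\varphi$ and $c'$ is an absolute constant.*

Appendix A contains the proof. Part (a) determines the positive semidefinite rank of $\mathcal G$ and shows that the best simple formulation has the fewest cones among all second-order formulations. Part (b) shows that the count $d\lceil\log_2a\rceil$ is optimal for odd $a$, and that exactly $d-1$ cones can be saved for even $a$. Part (c) places no restriction on the kind of constraints used.

The proof relies on three standard facts.

**(A)** In a conic formulation, $K$ may be replaced by its smallest face containing $K\cap\mathcal L$. This increases neither the size nor the number of Lorentz cones, and it keeps a second-order formulation second-order. We therefore always assume that $\mathcal L$ meets the interior of $K$. If an affine function $\ell$ has minimum $0$ on $C$, conic duality then provides a "dual solution" $B\in K$ with
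$$\ell(\pi X)=\langle X,B\rangle\quad\text{for all }X\in\mathcal L .$$
A "primal solution" for a point of $C$ is any preimage of it in $K\cap\mathcal L$. For semialgebraic families of points and functions, both kinds of solution can be selected semialgebraically.

**(B)** Each Lorentz cone embeds linearly in some $S^N_+$, preserving inner products, so that every matrix in the image has at most two distinct eigenvalues. Indeed, take traceless symmetric matrices $C_i$ with $C_iC_j+C_jC_i=2\delta_{ij}I$, and send $(t,v)$ to $N^{-1/2}(tI+\sum v_iC_i)$.

**(C)** Self-concordant barriers have the following properties [10, chapter 2]. They are preserved by affine substitutions and by addition, the parameters being added, provided the resulting domain has interior points. A strictly feasible convex quadratic inequality has a barrier with parameter $1$. If $\Phi$ is a barrier with parameter $\nu$ for $Z$, then
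$$\Phi((1-\kappa)z+\kappa z_0)\le\Phi(z_0)+\nu\log(1/\kappa)\qquad(z\in Z,\ z_0\in\operatorname{int}Z,\ 0<\kappa<1).$$
If $Z$ is compact, the conjugate of $\Phi$ is finite and three times continuously differentiable, and its restriction $g$ to any line satisfies $|g'''|\le2(g'')^{3/2}$.

The usual logarithmic barrier of a block has parameter equal to the size of the block. Hence a lower bound on $\operatorname{bar}(C)$ is also one on $\operatorname{size}(C)$ for all the sets considered here.

## 3. Other Formulations

### 3.1. The Power Cone Formulation

The "power cone" is $\mathcal P=\{(x,z)\mid x\ge0,\ |z|\le x^w\}$. Each of $\mathcal G$ and $\mathcal P$ is obtained from the other by linear constraints and projection, and one inequality suffices to pass from $\mathcal P$ to $\mathcal G$. The construction for part (a) in Appendix A yields $\mathcal P$ when its matrix receives one more row and column. Consequently,

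> $\operatorname{soc}(\mathcal P)=M(w)$, and $\operatorname{size}(\mathcal P)$ differs from $m+M(w)$ by at most $1$.

In particular, by (1), a three-dimensional power cone with denominator $q$ has positive semidefinite rank between $\lceil\log_2q\rceil+1$ and $\lceil\log_2q\rceil+3$.

### 3.2. The Norm Formulation

Let $\mathcal B_d$ be the unit ball of the $\ell_p$-norm in $E_d$. Our first statement does not need $p$ to be rational, and it covers approximate formulations.

> For each real $p$ with $1<p<\infty$ and $p\neq2$ there are $c_p,\varepsilon_p>0$ such that, for all $d$, every convex set $C$ with $(1-\varepsilon_p)\mathcal B_d\subseteq C\subseteq\mathcal B_d$ has $\operatorname{bar}(C)\ge c_pd$.

To prove this, we apply Theorem 4 of Appendix A to a barrier formulation of $d^{1/p}C$, with $t=0$ and $\Lambda=\{1,2,3,4\}$. Put $r=p/(p-1)$. On $\Lambda^d$ the support function of $d^{1/p}\mathcal B_d$ is
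$$h(y)=d\Big(\frac1d\sum y_i^r\Big)^{1/r}\in[d,4d].$$
It is attained at the point with components $(dy_i/h(y))^{r-1}\le4^{r-1}$.

The third derivative of $y^r$ has no zero on $[1,4]$, so its third difference on $\Lambda$ is nonzero. Hence $\mathbf E_1y_i^r\ne\mathbf E_0y_i^r$. By the law of large numbers, $|\mathbf E_1h-\mathbf E_0h|/d$ tends to a positive limit, which we call $5\varepsilon$.

Take $\varepsilon_p=\min(\varepsilon/4,1/2)$ and $R=4^r$. The maximizers, multiplied by $1-\varepsilon_p$, have preimages that satisfy the hypothesis of Theorem 4. Its conclusion fails for large $d$, so $\nu>cd$ for such $d$. The remaining values of $d$ are covered by $\nu\ge1$ after $c$ is decreased.

> For rational $p=a/b>1$ with $p\ne2$, and for $d\ge2$,
> $$\max\{c_pd,\ \lceil\log_2a\rceil+1\}\le\operatorname{size}(\mathcal B_d)\le d(\lceil\log_2a\rceil+3).$$

The upper bound comes from $|x_i|\le t_i^\theta$ and $\sum t_i=1$, and it uses only semidefinite blocks.

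For the logarithmic lower bound, let $A(x)$ be a semialgebraic primal solution for $((1-x)^\theta,x^\theta,0,\dots,0)$, where $0<x\le1$. Let $B(s)$ be a dual solution for
$$[1-(1-s)^{1-\theta}x_1-s^{1-\theta}x_2]/s,$$
which has minimum $0$ on $\mathcal B_d$ by Hölder's inequality. As $s\downarrow0$, we have $\langle A(\lambda s),B(s)\rangle\to\theta\lambda+1-\theta-\lambda^\theta$. By Theorem 2(i) and (1), there are at least $2+\lceil\log_2a\rceil-1$ distinct exponents, and the size is at least their number.

Thus the positive semidefinite rank of $\mathcal B_d$ has exact order $d$ for fixed rational $p\neq2$, and exact order $\log a$ for fixed $d\ge2$. We do not determine its order when $d$ and $a$ grow together.

### 3.3. Special Programming Types

Part (c) applies to the separable functions behind several of Peterson's special types. These include $|x|^p$ with $p\neq2$ in regression, $e^x$ in posynomial programming, and $x\log x$ in chemical equilibrium. The standard iteration bound for path-following methods is proportional to $\sqrt\nu$. For a sum of $d$ copies of a fixed $\varphi$, no exact reformulation of the epigraph makes this factor $o(\sqrt d)$ unless $\varphi$ is a polynomial of degree at most two.

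## Appendix A

Theorems 1 through 3 supply the lower bounds in parts (a) and (b). Theorem 4, which is independent of them, supplies the lower bound in part (c). The proposition is assembled at the end.

In Theorems 1 and 2 we also allow $m=1$. Fix $\gamma\in E_m$ with positive components that are linearly independent over the rationals, taking $\gamma=1$ if $m=1$. Distinct rational vectors $\alpha$ then have distinct values $\langle\gamma,\alpha\rangle$. For a positive vector $\lambda$ put
$$x(\lambda,s)=(\lambda_1s^{\gamma_1},\dots,\lambda_ms^{\gamma_m}).$$
The phrase "along the curves" means: at $x=x(\lambda,s)$, for each fixed $\lambda$, as $s\downarrow0$.

**Theorem 1.** *Let $A:(0,1]^m\to S^N_+$ be semialgebraic. Let $B(s)\in S^N_+$ be such that $\langle A(x),B(s)\rangle$ is bounded along the curves. Then there are dual bases $(\xi_i)$ and $(\eta_i)$ of $E_N$, an integer $r\le N$, and rational vectors $\alpha_1,\dots,\alpha_r$ (the "exponents") with the following properties, where $A_{ij}=\xi_i^TA\xi_j$ and $B_{ij}=\eta_i^TB\eta_j$.*

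*(i) Along the curves, $A_{ii}/x^{\alpha_i}$ has a positive limit for $i\le r$, and $A_{ii}$ is eventually zero for $i>r$. Every function $\xi^TA\xi$ is eventually zero or is asymptotic to a positive multiple of some $x^{\alpha_i}$.*

*(ii) $B_{ii}(s)=O(s^{-\langle\gamma,\alpha_i\rangle})$ for $i\le r$.*

*(iii) Every sequence $s\downarrow0$ has a subsequence on which, for some $G\in S^r_+$ and all $\lambda$,*
$$\langle A(x(\lambda,s)),B(s)\rangle\to\sum_{i,j\le r}G_{ij}\lambda^{(\alpha_i+\alpha_j)/2}.$$

*(iv) If the values of $A$ lie in a Lorentz cone embedded as in (B), there are at most two distinct exponents. If there are two, then $r=N$.*

**Proof.** We begin with scalar functions.

**Lemma 1.** *Let $f$ be semialgebraic on $(0,1]^m$. Along the curves, either $f$ is eventually zero, or $f(x)/x^\alpha\to c$ for a rational vector $\alpha$ and a number $c\ne0$. The alternative, $\alpha$ and $c$ are independent of $\lambda$.*

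*Proof.* There is a nontrivial polynomial identity $\sum_kP_k(x)f(x)^k=0$. Off the zeros of some nonzero polynomial $Q$, the function $f$ is continuous and has locally constant sign.

Restrict $\lambda$ to a compact box of positive vectors. By the choice of $\gamma$, each nonzero polynomial is uniformly asymptotic to one of its terms. Write $P_k\sim c_kx^{\beta_k}$ for the nonzero $P_k$. For small $s_0$, the connected region $\{x(\lambda,s)\mid s<s_0\}$ avoids the zeros of $Q$. Hence $f$ vanishes everywhere or nowhere on it.

Suppose it vanishes nowhere. At each point of the region, the largest term $P_kf^k$ is comparable in absolute value to another term. Therefore $|f|/x^\alpha\in[1/L,L]$ for a constant $L$ and one of the finitely many vectors $\alpha=(\beta_j-\beta_k)/(k-j)$. For small $s_0$, the relatively closed sets belonging to distinct $\alpha$ are disjoint. By connectedness, a single $\alpha$ serves throughout.

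Substitute $f=x^\alpha\rho$ in the identity and divide by the dominant monomial among the $x^{\beta_k+k\alpha}$. This shows that $R(\rho)\to0$ uniformly, for some nonzero real polynomial $R$. By connectedness again, $\rho$ tends to a single root $c$ of $R$, and $|c|\ge1/L$. Enlarging the box changes none of these conclusions. q.e.d.

For $\xi\in E_N$, put $v(\xi)=\langle\gamma,\alpha\rangle$ if $\xi^TA\xi\sim cx^\alpha$, and put $v(\xi)=\infty$ if $\xi^TA\xi$ is eventually zero. Since $(\xi^TA\xi)^{1/2}$ is a seminorm in $\xi$, the sets $\{v\ge t\}$ form a chain of subspaces. Choose a basis $(\xi_i)$ adapted to this chain, with $v(\xi_i)$ finite exactly for $i\le r$. Then
$$v\Big(\sum c_i\xi_i\Big)=\min\{v(\xi_i)\mid c_i\ne0\}, \tag{2}$$
and (i) follows. We have $\langle A,B\rangle=\sum A_{ij}B_{ij}$, and the rows of $(A_{ij})$ with index greater than $r$ eventually vanish. We therefore work with the leading $r\times r$ submatrices.

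The semialgebraic function $A_{ij}/x^{(\alpha_i+\alpha_j)/2}$ is bounded along the curves. By Lemma 1 it has a limit $\hat A_{ij}$ that is independent of $\lambda$. The matrix $\hat A$ is positive semidefinite. By (2), its principal submatrix on the indices that share any one exponent is positive definite.

Let $D(\lambda)=\operatorname{diag}(\lambda^{\alpha_i/2})$, and suppose that $\hat AD(\lambda)\zeta=0$ for all $\lambda$. Since distinct monomials are linearly independent, $\hat A$ annihilates the part of $\zeta$ belonging to each exponent. Hence $\zeta=0$. It follows that there are finitely many vectors $\lambda^{(k)}$ for which
$$H=\sum_kD(\lambda^{(k)})\hat AD(\lambda^{(k)})$$
is positive definite. Put $\bar A(s)=\sum_kA(x(\lambda^{(k)},s))$ and $S=\operatorname{diag}(s^{\langle\gamma,\alpha_i\rangle/2})$. Then
$$S^{-1}\bar A(s)S^{-1}\to H. \tag{3}$$

Since $\langle\bar A(s),B(s)\rangle$ is bounded, (3) shows that $SB(s)S$ is bounded. This gives (ii). On a subsequence, $SB(s)S\to\hat B\in S^r_+$. Then (iii) holds with $G_{ij}=\hat A_{ij}\hat B_{ij}$, which is positive semidefinite by Schur's product theorem.

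Finally, by (3), the full matrix $\bar A(s)$ has $N-r$ zero eigenvalues and $r$ eigenvalues of exact orders $s^{\langle\gamma,\alpha_i\rangle}$. In the case of (iv) it has at most two distinct eigenvalues, and (iv) follows. q.e.d.

The next theorem shows which exponents must occur. It treats two cases together. In the first, $V=\{e_1,\dots,e_m\}$ and $\Gamma(\lambda)=\sum w_j\lambda_j-\lambda^w$. In the second, $m=1$, $V=\{0,1\}$, $w$ stands for $\theta$, and $\Gamma(\lambda)=\theta\lambda+1-\theta-\lambda^\theta$.

**Theorem 2.** *Let $K$ be a product of blocks, let $A:(0,1]^m\to K$ be semialgebraic, and let $B(s)\in K$. Suppose that $\langle A(x(\lambda,s)),B(s)\rangle\to\Gamma(\lambda)$ for every $\lambda$. Apply Theorem 1 to each block $l$, using a common subsequence, and call the limit in (iii) $\Gamma_l$. Let $\mathcal T$ be the set of all exponents of all blocks.*

*(i) The size of $K$ is at least $|\mathcal T|$. The set $\mathcal T\cup\{w\}$ includes both $V$ and a mediated set containing $w$.*

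*(ii) Suppose that every block is a half-line or a Lorentz cone. Then each nonzero $\Gamma_l$ comes from a Lorentz cone with two distinct exponents $\alpha_l,\beta_l$, and*
$$\Gamma_l=c_l(\lambda^{\alpha_l/2}-\lambda^{\beta_l/2})^2,\qquad c_l>0.$$
*The midpoints $(\alpha_l+\beta_l)/2$ of these blocks form a mediated set containing $w$.*

**Proof.** Theorem 1 applies because the inner products of the separate blocks are nonnegative and have a bounded sum. No block has more distinct exponents than its size, so the size of $K$ is at least $|\mathcal T|$.

In $\Gamma=\sum\Gamma_l$, collect equal exponents and delete zero rows. This gives
$$\Gamma(\lambda)=\sum_{\alpha,\beta\in T}G_{\alpha\beta}\lambda^{(\alpha+\beta)/2},$$
where $T\subseteq\mathcal T$ and $G$ is positive semidefinite with positive diagonal.

If $\alpha\in T\setminus V$, the coefficient of $\lambda^\alpha$ in $\Gamma$ is not positive. Hence $\alpha$ is the midpoint of two distinct points of $T$. The same is true of $w$, whose coefficient is $-1$. In particular, all extreme points of the convex hull of $T$ lie in $V$. Each point of $V$ lies in that hull, because its coefficient is nonzero. So $V\subseteq T$, and $(T\cup\{w\})\setminus V$ is mediated. This proves (i).

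For (ii), note that $\Gamma(1,\dots,1)=0$, so every $\Gamma_l$ vanishes there. Each $\Gamma_l$ is a positive semidefinite quadratic form in at most two monomials, and therefore it is zero or has the stated form. Thus
$$\Gamma=\sum c_l\big(\lambda^{\alpha_l}+\lambda^{\beta_l}-2\lambda^{(\alpha_l+\beta_l)/2}\big).$$
Comparing coefficients shows that $w$ is one of the midpoints, and that so is every $\alpha_l$ or $\beta_l$ outside $V$. q.e.d.

The next theorem shows that different coordinates cannot share the cones that produce these midpoints, except for the midpoint $1/2$. Let $a'$ be the denominator of $2\theta$. Thus $a'=a$ for odd $a$, and $a'=a/2$ for even $a$.

**Theorem 3.** *A second-order formulation of $\mathcal R_d$ has at least $d\lceil\log_2a'\rceil$ Lorentz cones, and at least one more if $a$ is even.*

**Proof.** The first assertion of the following lemma is in [14, Theorem 11], and the same determinant argument gives the second.

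**Lemma 2.** *If $N$ is mediated relative to $\{0,1\}$ and contains $\theta$, then $|N|\ge\log_2a$ and $|N\setminus\{1/2\}|\ge\log_2a'$.*

*Proof.* Let $N'$ be $N$ or $N\setminus\{1/2\}$. We may assume $\theta\in N'$, since otherwise $a'=1$. Write twice each point of $N'$ as the sum of its parents. This gives a system $(2I-P)\sigma=c$ for the vector $\sigma$ of points of $N'$. Here $P$ is a nonnegative integer matrix with row sums at most $2$. In the first case $c$ is integral, and in the second case $2c$ is.

Passing repeatedly to the smaller parent leads out of $N'$. Hence the substochastic matrix $P/2$ has spectral radius less than $1$, and
$$0<\det(2I-P)=2^{|N'|}\exp\Big(-\sum_{k\ge1}\frac1k\operatorname{tr}\big((P/2)^k\big)\Big)\le2^{|N'|}.$$
By Cramer's rule, this determinant is a multiple of $a$ in the first case and of $a'$ in the second. q.e.d.

For $v,u\in(0,1]^d$, select semialgebraically a primal solution $A(v)$ for the point $(v_1^\theta,\dots,v_d^\theta,\sum v_i)$ and a dual solution $B(u)$ for the function
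$$\theta t+(1-\theta)\sum u_i-\sum u_i^{1-\theta}x_i.$$
This function has minimum $0$ on $\mathcal R_d$, by Young's inequality. We obtain
$$\langle A(v),B(u)\rangle=\sum_{i=1}^d\big[\theta v_i+(1-\theta)u_i-v_i^\theta u_i^{1-\theta}\big]. \tag{4}$$
From now on only this identity is used.

We may assume that $A$ and $B$ are bounded. If the values of $A$ or of $B$ in some Lorentz block lie on one ray, that block contributes a product of a nonnegative function of $v$ and one of $u$. We replace it by a half-line. We also discard blocks that contribute zero identically. In each remaining block, some finite sum of values of $A$ is an interior point, and so is some finite sum of values of $B$. Since (4) is bounded, both $B$ and $A$ are bounded.

Put $A^d=A$, and define successively
$$A^{k-1}(v_1,\dots,v_{k-1})=\lim_{v_k\downarrow0}A^k(v_1,\dots,v_k).$$
Define $B^k$ likewise. These limits exist and are semialgebraic, and $A^k,B^k$ satisfy (4) with $k$ in place of $d$.

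Now choose $y_1,\dots,y_d$ in turn. Given $y_1,\dots,y_{k-1}$, write
$$\tilde A^k(s)=A^k(y_1,\dots,y_{k-1},s),\qquad\tilde B^k(s)=B^k(y_1,\dots,y_{k-1},s).$$
Take $y_k>0$ so small that each block of each of these functions vanishes everywhere or nowhere on $(0,y_k]$.

Let $I_k$ be the set of Lorentz blocks in which both $A^k(y_1,\dots,y_k)$ and $B^k(y_1,\dots,y_k)$ are nonzero. In a block of $I_{k-1}$, both $\tilde A^k$ and $\tilde B^k$ have nonzero limits at $0$. Hence $I_0\subseteq I_1\subseteq\dots\subseteq I_d$.

By (4),
$$\langle\tilde A^k(\lambda s),\tilde B^k(s)/s\rangle=\theta\lambda+1-\theta-\lambda^\theta .$$
Theorem 2(ii) therefore gives a mediated set $N_k$ containing $\theta$, all of whose points are midpoints of blocks in $I_k$.

Consider a contributing block that already lies in $I_{k-1}$, with exponents $\alpha<\beta$. By parts (i), (ii) and (iv) of Theorem 1, in this block $\tilde A^k(s)=O(s^\alpha)$ and $\tilde B^k(s)=O(s^{1-\beta})$. Both limits are nonzero, so $\alpha\le0$ and $\beta\ge1$. On the other hand, $\Gamma_l(\lambda)\le\theta\lambda+1-\theta$ for all $\lambda>0$, so $\alpha\ge0$ and $\beta\le1$. The midpoint of this block is thus $1/2$. By Lemma 2,
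$$|I_k\setminus I_{k-1}|\ge|N_k\setminus\{1/2\}|\ge\lceil\log_2a'\rceil .$$
Summing over $k$ proves the first assertion.

Let $a$ be even. If $I_0$ is nonempty, it supplies the additional cone. If $I_0$ is empty, then $|I_1|\ge|N_1|\ge\lceil\log_2a\rceil=\lceil\log_2a'\rceil+1$. q.e.d.

The last theorem concerns optimal values under random linear objectives. When the barrier parameter is small, their mean is insensitive to a change of distribution that preserves the first two moments.

Let $\Lambda=\{y_0,y_0+\rho,y_0+2\rho,y_0+3\rho\}$, with $\rho>0$. For $0\le\tau\le1$, let $\mathbf E_\tau$ denote expectation over $y\in\Lambda^d$ when the components of $y$ are independent and take these four values with probabilities
$$\tfrac14(1,1,1,1)+\tfrac{\tau}{24}(-1,3,-3,1).$$
All of these probabilities are at least $1/8$.

**Theorem 4.** *Given $\Lambda$ and $R,\varepsilon>0$, there is $c>0$ with the following property for every $d$. Let $Z$ have a barrier with parameter $1\le\nu\le cd$. Let $x:Z\to E_d$ and $t:Z\to E_1$ be affine, and let $h$ be a function on $\Lambda^d$. Suppose that for each $y\in\Lambda^d$ we have $\langle y,x\rangle-t\le h(y)$ throughout $Z$, and that at some point $z_y\in Z$*
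$$\langle y,x\rangle-t\ge h(y)-\varepsilon d\quad\text{and}\quad\|x\|^2/d+t^2/d^2<R^2 .$$
*Then $|\mathbf E_1h-\mathbf E_0h|\le4\varepsilon d$.*

**Proof.** Write $\Delta^3g=g(3)-3g(2)+3g(1)-g(0)$.

**Lemma 3.** *Let $g$ be a convex $C^3$ function with $|g'''|\le2\mu^{-1/2}(g'')^{3/2}$, where $\mu>0$. Put $\delta=g'(3)-g'(0)$. Then $|\Delta^3g|\le4\mu^{-1/2}\delta^{3/2}$.*

*Proof.* The number $\Delta^3g$ is the difference of two second differences, each of which lies in $[0,\delta]$. Hence $|\Delta^3g|\le\delta$. This suffices if $\delta=0$ or $\delta\ge\mu/12$.

Otherwise, note that $g''=\delta/3$ somewhere in $[0,3]$, and that the derivative of $(g'')^{-1/2}$ is at most $\mu^{-1/2}$ in absolute value. So on $[0,3]$
$$(g'')^{-1/2}\ge\sqrt{3/\delta}-3\mu^{-1/2}\ge\tfrac12\sqrt{3/\delta}.$$
Since $\Delta^3g$ is a value of $g'''$ on $[0,3]$, we get $|\Delta^3g|\le2\mu^{-1/2}(4\delta/3)^{3/2}\le4\mu^{-1/2}\delta^{3/2}$. q.e.d.

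Choose $\varepsilon'>0$ so small that the finitely many points $z_y$ satisfy the inequality
$$\|x(z)\|^2/d+t(z)^2/d^2+\varepsilon'\|z\|^2\le R^2$$
strictly. The part $Z'$ of $Z$ on which this inequality holds is compact and has interior points. By (C), it has a barrier $\Phi$ with parameter $\nu+1\le2\nu$. Normalize $\Phi$ to have minimum $0$, attained at $z_0$. For $\mu>0$ define
$$F(y)=\max_{z\in\operatorname{int}Z'}\big[\langle y,x(z)\rangle-t(z)-\mu\Phi(z)\big],\qquad y\in E_d.$$

The gradient of $F$ is the value of $x$ at the maximizer, so $\|\nabla F\|^2\le R^2d$. By Hölder's inequality,
$$\sum_i|\partial_iF|^{3/2}\le R^{3/2}d. \tag{5}$$
Apart from an affine term, $F$ is $\mu$ times the conjugate of $\Phi$ composed with an affine map. By (C), its restrictions to lines satisfy the hypothesis of Lemma 3.

Let $g_i(v)$ be the value of $F$ when $y_i$ is replaced by $y_0+\rho v$. Differentiating the product distribution gives
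$$\frac{\partial}{\partial\tau}\mathbf E_\tau F=\frac1{24}\sum_i\mathbf E_\tau\Delta^3g_i .$$
Each endpoint of $\Lambda$ has probability at least $1/8$. Therefore
$$\mathbf E_\tau\big(g_i'(3)-g_i'(0)\big)^{3/2}\le\sqrt2\,\mathbf E_\tau\big(|g_i'(3)|^{3/2}+|g_i'(0)|^{3/2}\big)\le8\sqrt2\,\rho^{3/2}\,\mathbf E_\tau|\partial_iF|^{3/2}.$$
Lemma 3 and (5) now give
$$|\mathbf E_1F-\mathbf E_0F|\le2(\rho R)^{3/2}\mu^{-1/2}d.$$
Fix $\mu$, independently of $d$, so that the right side is at most $\varepsilon d$.

It remains to compare $F$ with $h$ on $\Lambda^d$. Put $L=R(1+\max_{v\in\Lambda}|v|)$, so that $|\langle y,x\rangle-t|\le Ld$ on $Z'$. Fix $\kappa\in(0,1)$ with $2\kappa L\le\varepsilon$. Testing the maximum at $(1-\kappa)z_y+\kappa z_0$ and using (C), we find
$$h(y)\ge F(y)\ge h(y)-2\varepsilon d-2\mu\nu\log(1/\kappa).$$
Take $c=\varepsilon/(2\mu\log(1/\kappa))$. Then $0\le h-F\le3\varepsilon d$ on $\Lambda^d$, and the conclusion follows. q.e.d.

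We can now prove the proposition.

**Part (a).** Take any conic formulation of $\mathcal G$. Let $A(x)$ be a semialgebraic primal solution for $(x,x^w)$. With $u=(s^{\gamma_1},\dots,s^{\gamma_m})$, let $B(s)$ be a dual solution for $\sum w_jx_j/u_j-z/u^w$. This function has minimum $0$ on $\mathcal G$, by the arithmetic-geometric mean inequality. Then
$$\langle A(x(\lambda,s)),B(s)\rangle=\sum w_j\lambda_j-\lambda^w,$$
so Theorem 2 applies. Its part (ii) gives $\operatorname{soc}(\mathcal G)\ge M(w)$.

The function $z$ also has minimum $0$ on $\mathcal G$. Its dual solution expresses $x^w$ as a finite sum of functions $\xi^TA_l(x)\xi$, where the $A_l$ are the blocks of $A$. By Theorem 1(i), $w\in\mathcal T$. Theorem 2(i) now gives $\operatorname{size}(\mathcal G)\ge m+M(w)$.

Conversely, let $N$ be a smallest mediated set containing $w$, and fix parents $\sigma',\sigma''$ for each $\sigma\in N$. Consider the positive semidefinite matrices $X$, indexed by $N\cup V$, that satisfy
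$$X_{\sigma\sigma}=X_{\sigma'\sigma''}\quad(\sigma\in N).$$
Put $x_j=X_{e_je_j}$ and $z=X_{ww}$. For any $x\ge0$, the matrix $(x^{(\sigma+\tau)/2})_{\sigma,\tau}$ gives $z=x^w$, and the diagonal matrix with entries $x_j$ on $V$ and zeros on $N$ gives $z=0$. By convexity, every point of $\mathcal G$ is obtained.

To see that no other point is obtained, let $\bar x$ be any vector with $\bar x_j>x_j$ for all $j$, and put $\rho_\sigma=X_{\sigma\sigma}/\bar x^\sigma$. Then $\rho_\sigma<1$ on $V$, and $\rho_\sigma^2\le\rho_{\sigma'}\rho_{\sigma''}$ on $N$. If the maximum of $\rho$ were at least $1$, every maximizer would be the midpoint of two distinct maximizers. That is impossible in a finite set. Hence $z<\bar x^w$, and letting $\bar x\to x$ gives $z\le x^w$.

The same reasoning applies to nonnegative scalars $X_{\sigma\sigma}$ that are subject only to the $M(w)$ second-order constraints $X_{\sigma\sigma}^2\le X_{\sigma'\sigma'}X_{\sigma''\sigma''}$. This proves (a).

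For the power cone of section 3.1, add one index $*$, require $X_{**}=X_{ww}$, and put $z=X_{w*}$ instead. Then $|z|\le X_{ww}\le x^w$, and rank-one matrices give both $z=x^w$ and $z=-x^w$.

**Part (b).** Theorem 3 gives the lower bound. For odd $a$, use $|x_i|\le t_i^\theta$ and $\sum t_i\le t$. By (a) and (1), this takes $\lceil\log_2a\rceil$ cones for each $i$.

Now let $a$ be even. If $p=2$, one cone suffices. If $p>2$, use
$$|x_i|\le v_i^{2\theta},\qquad\sum v_i^2\le t.$$
If $p<2$, use
$$|x_i|\le v_i^{2-2\theta}u_i^{2\theta-1},\qquad\sum v_i^2+\sum u_i\le c_0t.$$
Here $c_0>0$ is the minimum of $v^2+u$ over $v,u\ge0$ with $v^{2-2\theta}u^{2\theta-1}\ge1$. Replacing $(v,u)$ by $(\kappa^{1/2}v,\kappa u)$ multiplies $v^2+u$ by $\kappa$ and the mean by $\kappa^\theta$. So the least value of $v_i^2+u_i$ is $c_0|x_i|^p$, as required.

In both cases the weights have denominator $a/2$. Each $i$ therefore needs $\lceil\log_2a\rceil-1$ cones, and the final inequality needs one.

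**Part (c).** If $\varphi$ is a polynomial of degree at most two, then $\mathcal S_d$ is given by one convex quadratic inequality, and (C) applies.

Suppose it is not. The planar epigraph of $\varphi$ has interior points and contains no line. Its universal barrier [10, section 2.5] has parameter at most an absolute constant $c'$. The formulation $\varphi(x_i)\le t_i$, $t=\sum t_i$ gives the upper bound.

For the lower bound, take a barrier formulation of $\mathcal S_d$ with parameter $\nu$. Adjoin a variable $t'\ge\|x\|^2/2$, and replace $t$ by $t+t'$. The new parameter is $\nu+1\le2\nu$. The maximum of $\langle y,x\rangle-t$ is now
$$h(y)=\sum\psi(y_i),$$
where $\psi$ is the conjugate of $\varphi(x)+x^2/2$. By strong convexity, $\psi$ is finite and the supremum defining it is always attained.

If $\psi$ were a polynomial of degree at most two, its conjugate would be a quadratic polynomial or would have a one-point domain. Both possibilities are excluded. A continuous function whose third differences all vanish is such a polynomial. Hence there is a progression $\Lambda$ on which $\psi$ has a nonzero third difference $\Delta$, and
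$$\mathbf E_1h-\mathbf E_0h=d\Delta/24 .$$

For $y\in\Lambda^d$, the components of the maximizing $x$ lie in a fixed set of at most four points of the domain of $\varphi$. The hypothesis of Theorem 4 on the points $z_y$ therefore holds with $R$ independent of $d$. With $\varepsilon=|\Delta|/100$, the conclusion of Theorem 4 fails. Thus $2\nu>cd$, where $c>0$ depends only on $\varphi$. q.e.d.

## Appendix B

Two examples mark the limits of these results.

**Counterexample 1.** The linear lower bound of section 3.2 fails for $p=2$, even if only semidefinite blocks are allowed. Put $k=\lceil\sqrt d\,\rceil$, and arrange the components of $x$ in a $k\times k$ matrix $Y$, padded with zeros. Then $\|x\|^2\le t$ if and only if there is a symmetric matrix $W$ with
$$\begin{pmatrix}I&Y\\Y^T&W\end{pmatrix}\in S^{2k}_+,\qquad\operatorname{tr}W=t.$$
This formulation has size $2\lceil\sqrt d\,\rceil$.

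**Counterexample 2.** The count in part (b) does not carry over to semidefinite formulations. For $p=4$, it shows that every second-order formulation of $\mathcal R_d$ has size at least $2(d+1)$. However, $\sum x_i^4\le t$ if and only if there is a symmetric matrix $X$ with
$$\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in S^{d+1}_+,\qquad\sum X_{ii}^2\le t.$$
With counterexample 1, this gives a semidefinite formulation of size $d+1+2\lceil\sqrt d\,\rceil$.
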